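# Worst-Case and Average Demand in Crude Oil Transportation Planning with Ample Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—A port is supplied by an unlimited fleet of tankers of capacity $C$. A voyage costs $K$, and the unit holding and backlogging costs $h\le g$ are stationary. The avoidable cost of a plan is what it pays for unused capacity, stock and backlog. We ask which demands maximize the optimal avoidable cost per period in the long run. The inventory limits are assumed to leave room for one tanker load, divided between stock and backlog in the ratio $g:h$. We obtain the following results.

1. For finite $g$, the maximum equals the full-load cost $ghC/(2(g+h))$ if and only if $K\ge (g+h-\gcd(g,h))C/2$.
2. For $K\le hC/2$, it equals $K(1-K/(hC))$.
3. With $M=1+2K/(hC)$, it never exceeds $hC\,(1/2-25/(54M))$. If $M\ge5$ and $g\ge 6Mh/5$, a constant demand attains this bound up to $3hC/(2M^3)$.
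4. A constant demand is nevertheless not always the most expensive.

For independent demands that are uniform modulo $C$, and $K\to\infty$, optimal planning saves $\Theta(1/K)$ per period over full loads if backlogging is allowed, and $\Theta((\log K)^{3/2}/K)$ if it is forbidden.

**Note to Practitioners**—A freight budget is often fixed before the demand profile is known. For a port with enough storage, this paper bounds the surcharge that indivisible tankers can cause, whatever that profile turns out to be. It also gives the voyage price below which optimized part loads are guaranteed to beat full loads in the long run.

**Index Terms**—Crude oil transportation, dynamic programming, lot sizing, stepwise cost, worst-case demand.

## I. INTRODUCTION

A chartered tanker is paid for whether it sails full or not. An importer must therefore choose between paying for empty capacity and receiving oil at the wrong time. The cost of the best compromise depends on the demand, and it is zero when every demand is a whole number of loads.

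Chu *et al.* [1] study this compromise with stationary costs, backlogging and inventory limits, and solve it in $O(T^3)$ time for $T$ periods. Their first step removes all whole tanker loads from the demands, so that only the remainders modulo $C$ are left. The demand profiles then form a torus, on which the optimal cost has a finite supremum and a natural mean. This paper asks what these two values are. In particular, is an erratic demand more expensive to serve than a constant one?

Lippman [2] introduces lot sizing with a cost per truck and describes optimal schedules, including periodic ones for stationary data. Van Vyve [3] gives an $O(T^3)$ algorithm for constant batches with backlogging. Faster algorithms for related models continue to appear [4]. In all these works the demand is given.

Axsäter [5] and van den Heuvel and Wagelmans [6] construct worst-case demands for heuristics in the uncapacitated model. They study the ratio between the heuristic and optimal costs, whereas we study the optimal cost itself.

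In stochastic inventory theory, it is classical that full-batch ordering makes the inventory position uniform over one batch [7]. This argument bounds the avoidable cost per period by $c_0=ghC/(2(g+h))$. Immediate delivery gives the bound $K$. We know of no earlier demand-independent bound that improves on these two. Alp *et al.* [8] allow partial batches under random demand, and charging only for unused capacity follows their cost accounting.

For ample inventory limits, we determine exactly when $c_0$ is the worst case (Theorem 1). We also find the exact worst case for $K\le hC/2$ (Theorem 2). Together these results settle the case $g=h$ for every $K$. Theorem 3 gives a new general bound, which is sharp up to a third-order term when backlogging is expensive or forbidden. Constant demands attain or approach all three bounds, but Theorem 4 exhibits a demand of period six that costs more than any constant one. For the remaining parameters we prove two-sided bounds only (Corollary 2). Theorem 5 treats the mean.

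Several ideas come from other fields. The certificate in Theorem 1 is an integrated form of Hecke's bounded remainder identity for circle rotations [9]. The L-shaped tiles behind our expensive demands, and their optimal proportions, appear in the work of Wong and Coppersmith [10] on double-loop networks. That work concerns lattices, while our upper bound must hold for arbitrary sequences. We obtain it by combining a moment inequality for each cell with a bound on the mean number of corners. This is the scheme of Fejes Tóth [11], which has also been used for staircase polygons [12]. Theorem 5 relies on the up-right matching theorem [13]–[15].

Section II describes the problem, and Section III reformulates it on a circle. Sections IV and V treat the worst and the average demand. Section VI is a case study, and Section VII concludes.

## II. PROBLEM DESCRIPTION

We use the single-port model of [1]. Demands for $T$ periods are known in advance, and any number of identical tankers can be used in a period. The inventory is zero at both ends of the horizon. We allow $g=\infty$, which means that backlogging is forbidden.

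With unit transportation cost $p$, every plan pays at least $p+K/C$ per unit of demand. We call the rest of its cost the *avoidable cost*. Minimizing the total cost and minimizing the avoidable cost are the same problem.

Throughout the paper, the inventory limits are *ample*: in every period the stock may reach $gC/(g+h)$ and the backlog may reach $hC/(g+h)$. For $g=\infty$, this means that the tank holds one tanker load. Tighter limits can only increase the cost, so all our lower bounds on the cost hold without this assumption.

## III. MATHEMATICAL FORMULATION

Reversing time and the sign of the inventory exchanges $h$ and $g$, so we may assume $0<h\le g\le\infty$. We measure oil in units of $C$ and money in units of $hC$. Hence, **in Sections III–V and the appendices, $C=h=1$**, and $K>0$ and $g\ge1$ stand for $K/(hC)$ and $g/h$.

| Symbol | Meaning |
|---|---|
| $D_t\ge0$ | demand of period $t$ |
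| $y_t,\ z_t,\ I_t$ | number of tankers, quantity delivered, and closing inventory |
| $H(I)$ | inventory cost $\max(I,-gI)$, with $\infty\cdot0=0$ |
| $b,\ \beta$ | $b=1+g$ and $\beta=1/b$ |
| $M$ | $1+2K$ |
| $U_t$ | $-(D_1+\dots+D_t)$, with $U_0=0$ |
| $\{x\}$ | fractional part of $x$ |

Congruences are modulo 1 and periodic functions have period 1, unless stated otherwise. The optimal avoidable cost is

$$V(D)=\min\sum_{t=1}^T\big[K(y_t-z_t)+H(I_t)\big]$$

subject to the inventory limits and

$$I_t=I_{t-1}+z_t-D_t,\qquad 0\le z_t\le y_t,\qquad y_t\in\mathbb Z,\qquad I_0=I_T=0 .$$

Plans can be concatenated, so $\sup_D V(D)$ is subadditive in $T$. Therefore the *worst-case cost*

$$c^*=\lim_{T\to\infty}\frac1T\sup_{D}V(D)$$

exists. For the same reason, so does the long-run cost per period $c(d)$ of the constant demand $D_t=d$.

Let $\varphi$ be the periodic function given on $[0,1]$ by

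$$\varphi(x)=\min(gx,\,1-x)=\min(bx,1)-x. \tag{1}$$

It is the least value of $H(I)$ over $I\equiv-x$, and this value is attained with $I\in[-\beta,1-\beta)$. Its mean is

$$c_0=\frac12-\frac1{2b}.$$

A *path* is a real sequence $W_1\le\dots\le W_T$, which represents cumulative unused capacity. Define

$$R(U)=\inf_{W}\Big[K(W_T-W_1)+\sum_{t=1}^T\varphi(W_t-U_t)\Big]. \tag{2}$$

This quantity depends only on the $U_t$ modulo 1, and it is nondecreasing in $K$ and in $g$.

*Property 1:* $R(U)\le V(D)\le R(U)+2K$.

*Proof:* See Appendix I.

*Corollary 1:* We have $c^*\le c_0$. Moreover, $V(D)\le Tc^*+2K$ for every $T$ and every demand.

*Proof:* A constant path at a uniformly random level in $[0,1)$ has expected cost $Tc_0$, which proves the first claim. Repeating the sequence $U$ modulo 1 a total of $k$ times gives an instance with $R\ge kR(U)$. Hence $c^*\ge R(U)/T$, and Property 1 gives the second claim. $\square$

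A constant path corresponds to sailing full, apart from end effects. Thus $c_0-c^*$ is the saving over the full-load cost that optimal planning guarantees.

## IV. THE MOST EXPENSIVE DEMAND

### A. Potentials

*Definition 1:* A *potential* is a periodic function $\Psi$ such that $\Psi(w)-Kw$ is nonincreasing.

The oscillation of a potential is at most $K$. Potentials give both lower and upper bounds on the cost.

*Property 2:* Let $\Psi_0,\Psi_1,\dots$ be uniformly bounded potentials such that, for all $t$ and $w$,

$$\varphi(w-U_t)\ge\gamma_t+\Psi_t(w)-\Psi_{t-1}(w).$$

Then $R(U)\ge\sum_{t=1}^T\gamma_t-O(1)$, where the last term does not depend on $T$.

*Proof:* For any path,

$$\sum_{t=1}^T[\Psi_t(W_t)-\Psi_{t-1}(W_t)]=\Psi_T(W_T)-\Psi_0(W_1)-\sum_{t<T}[\Psi_t(W_{t+1})-\Psi_t(W_t)].$$

The last sum is at most $K(W_T-W_1)$. $\square$

For upper bounds we use the dynamic programming recursion

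$$F_0=0,\qquad F_t(w)=\inf_{v\le w}\big[F_{t-1}(v)+\varphi(v-U_t)+K(w-v)\big]. \tag{3}$$

Each $F_t$ is a potential. Put

$$\Delta_t(w)=F_{t-1}(w)+\varphi(w-U_t)-F_t(w)\ge0,\qquad \delta_t=\int_0^1\Delta_t(w)\,dw .$$

*Property 3:* $R(U)\le Tc_0-\sum_{t=1}^T\delta_t$.

*Proof:* By induction, $F_T(w)$ is the infimum, over paths with $W_T\le w$, of the cost in (2) plus $K(w-W_T)$. Hence $R(U)\le\int_0^1F_T$. Finally, $\int_0^1F_t=\int_0^1F_{t-1}+c_0-\delta_t$. $\square$

### B. When Full Loads Cannot Be Beaten

Let $\gcd(g,h)$ be the largest real number of which $g$ and $h$ are both integer multiples. It is defined as 0 when $g/h$ is irrational.

*Theorem 1:* Let $g<\infty$, let the limits be ample, and put

$$K^*=\frac{g+1-\gcd(g,1)}2 .$$

If $K\ge K^*$, then $c^*=c(\beta)=c_0$. If $K<K^*$, then $c^*<c_0$.

*Proof:* If $\beta$ is irrational, then $K^*=b/2$. If $\beta$ has denominator $q$ in lowest terms, then $\gcd(g,1)=b/q$ and $K^*=b(q-1)/(2q)$.

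Suppose first that $K\ge K^*$. Let $B(x)=\frac b2\{x\}(1-\{x\})$. Then

$$\varphi(x)=c_0+B(x)-B(x-\beta). \tag{4}$$

Indeed, both sides are continuous and vanish at 0, and both have slope $g$ on $(0,\beta)$ and slope $-1$ on $(\beta,1)$.

The slope of $B$ is at most $b/2$. In the rational case, replace $B$ by its linear interpolation at the multiples of $1/q$. Identity (4) remains true, because $\beta$ and the breakpoints of $\varphi$ are such multiples. The largest slope becomes $b(q-1)/(2q)$. In both cases $B$ is therefore a potential.

For the constant demand $\beta$ we have $U_{t-1}=U_t+\beta$. Property 2 with $\Psi_t(w)=B(w-U_t)$ gives $c(\beta)\ge c_0$, and Corollary 1 gives equality.

Suppose now that $K<K^*$. Define

$$K_N=b\,\inf_x\frac1N\sum_{j=1}^N\{x+j\beta\}.$$

In the rational case $K_q=K^*$. In the irrational case $K_N\to b/2$, since the rotation by $\beta$ equidistributes uniformly in its starting point. Fix $N$ with $\varepsilon=K_N-K>0$, and put $\eta=\varepsilon/(8Nb)$.

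Take any demand and let

$$m_t(w)=K-\frac{F_t(w+\eta)-F_t(w)}{\eta}.$$

This function is nonnegative and has mean $K$. Almost everywhere, we can write

$$m_t(w)=m_{t-1}(w)-\varphi'(w-U_t)+r_t(w),\qquad \int_0^1|r_t|\le2b\eta+\frac{2\delta_t}\eta .$$

The first error term arises because the difference quotient of $\varphi$ differs from $\varphi'$ by at most $b$, on a set of measure at most $2\eta$. The second bounds the difference quotient of $\Delta_t$.

Consider periods $s+1,\dots,s+N$. Put $E=\sum_{j=1}^N|r_{s+j}|$ and

$$x_j(w)=m_s(w)+E(w)-\sum_{i=1}^j\varphi'(w-U_{s+i}).$$

Then $0\le m_{s+j}\le x_j\le m_{s+j}+2E$. Both values of $-\varphi'$, namely $1$ and $-g$, are congruent to 1 modulo $b$. Since $x_j\ge0$, it follows that

$$x_j\ge b\,\{\beta(m_s+E)+j\beta\}.$$

Averaging over $j$ and integrating over $w$, we obtain

$$K_N\le K+2\int_0^1E\le K+\frac\varepsilon2+\frac4\eta\sum_{j=1}^N\delta_{s+j}.$$

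Thus any $N$ consecutive $\delta_t$ sum to at least $\varepsilon\eta/8$. Property 3 gives $c^*\le c_0-\varepsilon^2/(64N^2b)$. $\square$

### C. A Family of Expensive Demands

*Definition 2:* A *pattern* of order $q\ge2$ is a sequence $s_0,\dots,s_{q-1}$ in $\{1,\dots,q-1\}$ whose sum is divisible by $q$ and whose partial sums $\sigma_i=s_0+\dots+s_{i-1}$, for $0\le i<q$, are distinct modulo $q$.

For an integer $t$, let $\pi(t)$ be the index $i$ such that $t\equiv-\sigma_i\pmod q$. Put

$$P=\frac1q\sum_{i=0}^{q-1}s_i(q-s_i),\qquad \theta=\frac{q-M}P .$$

*Property 4:* Suppose that $M\le q\le b$ and that $\theta s_i\le1$ for all $i$. Then any demand with

$$D_t\equiv\frac{\pi(t-1)-\pi(t)-\theta}{q}$$

satisfies $V(D)\ge\gamma T-O(1)$, where

$$\gamma=\frac12-\frac1{2q}-\frac{(q-M)^2}{2qP}. \tag{5}$$

If all $s_i$ equal $s$, we may take the constant demand $D_t=\{(s'-\theta)/q\}$, where $ss'\equiv1\pmod q$.

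*Proof:* We have $U_t\equiv(\pi(t)+\theta t)/q$. Extend $s_i$ to all integers $i$ with period $q$. For integers $i$ and $t$, let $\tau_i(t)$ be the first integer $\tau\ge t$ with $\pi(\tau)\equiv i\pmod q$. Put

$$\xi_i(t)=\frac{i+\theta\tau_i(t)}q,\qquad a_i=\frac{1-\theta s_i}q\ge0 .$$

The difference $\tau_{i+1}(t)-\tau_i(t)$ equals $q-s_i$ if $\tau_i(t)-t<s_i$, and equals $-s_i$ otherwise. In these two cases, the interval $[\xi_i(t),\xi_{i+1}(t))$ has length $a_i+\theta$ and $a_i$, respectively. Also $\xi_{i+q}(t)=\xi_i(t)+1$. For each $t$, these intervals therefore form a periodic partition of the line.

We say that the $i$th interval is *created* in period $t$ and *expires* in period $\tau_i(t)$. Let $\mu_t(w)\ge0$ count the intervals that contain $w$, are created no later than $t$, and expire after $t$.

Let $i=\pi(t)$. Up to integer translation, exactly $q$ intervals expire in period $t$. They were created in periods $t-r$ for $r=0,\dots,q-1$, and they all start at $U_t$. Those with $r<s_i$ have length $a_i+\theta$, and the others have length $a_i$. Hence

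$$\mu_t(w)=\mu_{t-1}(w)+1-\nu_i(w-U_t), \tag{6}$$

where the periodic function $\nu_i$ equals $q$ on $[0,a_i)$, equals $s_i$ on $[a_i,a_i+\theta)$, and vanishes on the rest of $[0,1)$. Its integral is $qa_i+s_i\theta=1$, so $\int_0^1\mu_t$ does not depend on $t$.

We now compute this integral. An interval that expires $r$ periods after its creation is counted in $r$ of the functions $\mu_t$. The $q$ intervals above thus contribute a total of

$$a_i\frac{q(q-1)}2+\theta\,\frac{s_i(s_i-1)}2=\frac{q-1-\theta s_i(q-s_i)}2 .$$

Averaging over time gives $\int_0^1\mu_t=(q-1-\theta P)/2=K$.

Consequently, the primitive $\Psi_t$ of $K-\mu_t$ with mean zero is a potential, and $|\Psi_t|\le K$. By (6), for $x\in[0,1]$,

$$\Psi_t(U_t+x)-\Psi_{t-1}(U_t+x)+\gamma_t=\int_0^x(\nu_i-1),\qquad\text{where }\ \gamma_t=\frac12-\int_0^1x\,\nu_i(x)\,dx .$$

Since $\nu_i\le q\le b$, we have $\int_0^x\nu_i\le\min(bx,1)$. By (1), the right-hand side above is at most $\varphi(x)$, and Property 2 applies. Direct integration gives

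$$\int_0^1x\,\nu_i(x)\,dx=\frac{1+\theta^2s_i(q-s_i)}{2q},$$

so the average of $\gamma_t$ is (5). If all $s_i$ equal $s$, then $\pi(t)\equiv-s't\pmod q$, which proves the last statement. $\square$

The smallest pattern is already extremal when tankers are cheap.

*Theorem 2:* Let $K\le1/2$ and $1\le g\le\infty$, with ample limits. Then $c^*=c(K)=K(1-K)$.

*Proof:* Property 4 with $q=2$ and $s_0=s_1=1$ has $\theta=1-2K$, and it gives $c(K)\ge K(1-K)$.

Now take any demand, and let $d_t\in(0,1]$ be congruent to $D_t$. Immediate delivery has avoidable cost

$$\sum_tK(1-d_t)=K(1-K)T+K\sum_t(K-d_t).$$

Call $t\ge2$ *movable* if $d_t<K$ and $d_{t-1}+d_t\le1$. Delivering such a $d_t$ one period earlier removes one tanker and saves $K-d_t$. Let $A$ be the sum of these savings over all movable periods.

If $t\ge2$ has $d_t<K$ but is not movable, then $d_{t-1}>K$ and $(K-d_{t-1})+(K-d_t)<2K-1\le0$. These pairs are disjoint, so $\sum_t(K-d_t)\le A+K$.

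The movable periods of one parity can all be moved together. One of the two parities saves at least $A/2\ge KA$. Hence $V(D)\le K(1-K)T+K^2$. $\square$

For $g=1$ we have $K^*=1/2$, so Theorems 1 and 2 together give $c^*$ for every $K$.

### D. A Bound for Arbitrary Demands

We now analyze recursion (3) without backlogging.

*Property 5:* Let $g=\infty$. For any demand there are nonnegative step functions $\nu_t$ on intervals $[0,\ell_t]$, where $\nu_t$ has $k_t-1$ downward jumps in $(0,\ell_t)$, such that

$$\int\nu_t=1,\qquad \delta_t=\int x\,\nu_t(x)\,dx,\qquad \sum_{t=1}^T\int\nu_t^2\le MT+K^2,\qquad\sum_{t=1}^Tk_t\le2T .$$

*Proof:* We show inductively that $F_t$ is continuous and piecewise linear. Then $\mu_t=K-F_t'$ is a nonnegative periodic step function with mean $K$. Initially $\mu_0=K$.

Put $\nu_t(x)=\mu_{t-1}(U_t+x)+1$, and define $\ell_t\in(0,1)$ by $\int_0^{\ell_t}\nu_t=1$. The function $G(w)=F_{t-1}(w)+\varphi(w-U_t)-Kw$ satisfies $G(w+1)=G(w)-K$ and

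$$G(U_t+x)=G(U_t)+1-\int_0^x\nu_t,\qquad0<x\le1 .$$

Its infimum over $w\le U_t+x$ is therefore $\min(G(U_t),G(U_t+x))$. This completes the induction. It also shows that

$$\Delta_t(U_t+x)=\Big(1-\int_0^x\nu_t\Big)^+,$$

and integration gives $\delta_t=\int_0^{\ell_t}x\nu_t(x)\,dx$. On the circle, the recursion becomes

$$\mu_t=0\ \text{ on }(U_t,U_t+\ell_t),\qquad\mu_t=\mu_{t-1}+1\ \text{ elsewhere}. \tag{7}$$

Restrict $\nu_t$ to $[0,\ell_t]$. Squaring (7) and integrating gives

$$\int_0^1\mu_t^2=\int_0^1\mu_{t-1}^2+M-\int\nu_t^2 .$$

Summing over $t$ proves the third claim.

Finally, step (7) destroys $k_t-1$ downward jumps. It creates at most one, at $U_t$, because the jump at $U_t+\ell_t$ is upward. Since $\mu_0$ has no jumps, $\sum_t(k_t-1)\le T$. $\square$

*Property 6:* Let $\nu\ge0$ be a step function on $[0,\ell]$ with integral 1 and with $k-1$ downward jumps in $(0,\ell)$. For all $\rho,\Lambda>0$,

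$$\int x\,\nu(x)\,dx+\frac\rho2\int\nu^2\ \ge\ \rho\Lambda-\frac{\rho^2\Lambda^3}6\Big(1-\frac1{(2k+1)^2}\Big).$$

*Proof:* See Appendix II.

*Theorem 3:* With ample limits, for all $K>0$ and $1\le g\le\infty$,

$$c^*\le\frac12-\frac{25}{54M}.$$

If moreover $M\ge5$ and $g\ge6M/5$, then some constant demand $d$ satisfies

$$c(d)\ge\frac12-\frac{25}{54M}-\frac3{2M^3}.$$

*Proof:* Since $R$ is nondecreasing in $g$, it suffices to prove the upper bound for $g=\infty$. Sum Property 6 over the functions of Property 5. The map $k\mapsto(2k+1)^{-2}$ is convex and decreasing, so its average over the $k_t$ is at least $1/25$. Hence

$$\sum_{t=1}^T\delta_t\ge T\Big(\rho\Lambda-\frac{\rho M}2-\frac4{25}\rho^2\Lambda^3\Big)-\frac{\rho K^2}2 .$$

For $\Lambda=3M/2$ and $\rho=25/(27M^2)$, the bracket equals $25/(54M)$. Property 3 gives the upper bound.

For the lower bound, choose an odd integer $q$ with $|q-6M/5|\le1$, and let all $s_i=(q+1)/2$. The hypotheses give $M\le q\le b$ and $q\le2M-1$. We have $P=(q^2-1)/4$ and $\theta s_i=2(q-M)/(q-1)\le1$. Thus Property 4 applies to the constant demand $d=(2-\theta)/q$. With $u=q/M\ge1$, equation (5) can be written as

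$$\frac12-\gamma=\frac{25}{54M}+\frac{(5u-6)^2(3-u)}{54\,u^3M}+\frac{2(q-M)^2}{q^3(q^2-1)} .$$

Since $|5u-6|\le5/M$, the second term is at most $50/(54M^3)$. Since $q-M\le(q-1)/2$, the third is at most $1/(2M^3)$. $\square$

*Corollary 2:* With ample limits, for all $K>0$ and $1\le g\le\infty$, and with $r=\min(b,M)$,

$$\frac{25}{54\,r}\le\frac12-c^*\le\frac1{2\lfloor r\rfloor}.$$

*Proof:* The left inequality follows from Corollary 1 and Theorem 3. The right one is trivial if $r<2$. Otherwise, apply Property 4 with $q=\lfloor r\rfloor$, all $s_i=1$, and voyage cost $(q-1)/2\le K$. Then use monotonicity in $K$. $\square$

The ratio of the two bounds tends to $27/25$ as $r$ grows.

### E. Constant Demand Is Not Always the Worst

*Theorem 4:* Let $K=2$ and $5\le g\le\infty$, with ample limits. Every constant demand has $c(d)\le17/42<0.4048$. The demand obtained by repeating

$$\tfrac1{150}\,(47,\ 47,\ 72,\ 97,\ 97,\ 72)$$

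has long-run avoidable cost at least $61/150>0.4066$ per period.

*Proof:* The pattern $(2,2,3,4,4,3)$ has $q=6$, $P=25/3$ and $\theta=3/25$. The values $\pi(0),\dots,\pi(5)$ are $0,4,2,5,1,3$. Property 4 yields the stated demand and $\gamma=61/150$.

For a constant demand we may assume $d\in[0,1]$ and $g=\infty$. Let $r/n\ge d$ be a reduced fraction such that $(d,r/n]$ contains no fraction with denominator smaller than $n$. Put $\omega=r-nd$.

Consider the path that equals $k\omega$ on the $k$th block of $n$ periods. In the last period of each block it is congruent to $U_t$. Since $\lfloor jd\rfloor=\lfloor jr/n\rfloor$ for $0\le j<n$, the inventory cost of a block is

$$\sum_{j=0}^{n-1}\{jd\}=\sum_{j=0}^{n-1}\Big(\Big\{\frac{jr}n\Big\}-\frac{j\omega}n\Big)=\frac{(n-1)(1-\omega)}2 .$$

Adding $K\omega=2\omega$ gives

$$c(d)\le\frac{n-1+(5-n)\omega}{2n}.$$

Table I lists an admissible fraction for every $d$, together with the maximum of this affine bound on each interval. $\square$

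**TABLE I. Bounds for constant demands when $K=2$**

| $d$ | $r/n$ | Bound | $d$ | $r/n$ | Bound |
|---|---|---|---|---|---|
| [0, 1/5] | 1/5 | 2/5 | [1/2, 3/5] | 3/5 | 2/5 |
| [1/5, 1/4] | 1/4 | 2/5 | [3/5, 2/3] | 2/3 | 2/5 |
| [1/4, 11/42] | 2/7 | 17/42 | [2/3, 29/42] | 5/7 | 17/42 |
| [11/42, 1/3] | 1/3 | 17/42 | [29/42, 3/4] | 3/4 | 17/42 |
| [1/3, 2/5] | 2/5 | 2/5 | [3/4, 4/5] | 4/5 | 2/5 |
| [2/5, 1/2] | 1/2 | 2/5 | [4/5, 1] | 1/1 | 2/5 |

## V. THE AVERAGE DEMAND

Let the demands be independent and identically distributed, with uniform fractional parts. The $U_t$ are then independent and uniform modulo 1. The limit $\bar c=\lim_T\mathbb E\,V(D)/T$ exists by subadditivity.

For $K\ge1$, the difference $c_0-\bar c$ is the value of a perfect forecast. Indeed, $\varphi(x)+x$ is nondecreasing, so period $t$ costs at least $\varphi(W_{t-1}-U_t)$. If $D_t$ is revealed only in period $t$, this bound has expectation $c_0$, which full loads achieve.

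For a block $J$ of consecutive periods, define

$$Z(J)=\sup\sum_{t\in J}\big[\varphi(-U_t)-\varphi(W_t-U_t)\big],$$

where the supremum is over paths with values in $[0,1]$. Let $\zeta(n)=\mathbb E\,Z(\{1,\dots,n\})$.

*Property 7:* Let $K\ge2$. If $\zeta(n)\ge2K$, then $c_0-\bar c\ge K/n$. If $\zeta(n)\le K/4$, then $c_0-\bar c\le2K/n$.

*Proof:* Divide the horizon into blocks of length $n$. On the $k$th block, use a path that nearly attains $Z$, shifted upward by $k$. The movement costs at most $K$ per block. Hence $\bar c\le c_0-(\zeta(n)-K)/n$, which proves the first claim.

For the second claim, note that $Z$ is subadditive over adjacent blocks and is at most 1 on a single period. It is also monotone under inclusion, because a path can be extended by 0 on the left and by 1 on the right.

Scan the periods and close a block as soon as its value of $Z$ exceeds $K/2$. Every block then has $Z\le K$. The block lengths are independent and identically distributed, and by Markov's inequality they exceed $n$ with probability at least $1/2$. Let $N_T$ be the number of blocks that meet the horizon. The elementary renewal theorem gives $\limsup\mathbb E N_T/T\le2/n$.

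Take any path and group the periods by the value of $\lfloor W_t\rfloor$. If there are $L$ groups, then $W_T-W_1\ge L-2$. The groups and the blocks together cut the horizon into at most $L+N_T-1$ pieces. On each piece, the sum of $\varphi(-U_t)-\varphi(W_t-U_t)$ is at most $K$. Therefore

$$R(U)\ge\sum_t\varphi(-U_t)-K(N_T+1).$$

Taking expectations proves the second claim. $\square$

*Property 8:* As $n\to\infty$, $\zeta(n)=\Theta(\sqrt n)$ for fixed $g<\infty$, and $\zeta(n)=\Theta(\sqrt n\,(\log n)^{3/4})$ for $g=\infty$.

*Proof:* See Appendix III.

*Theorem 5:* Let the limits be ample, and let the demands be independent, identically distributed and uniform modulo 1. For fixed $g$ and $K\to\infty$,

$$c_0-\bar c=\begin{cases}\Theta(1/K),&g<\infty,\\[2pt]\Theta\big((\log K)^{3/2}/K\big),&g=\infty.\end{cases}$$

*Proof:* By Property 8, each hypothesis of Property 7 holds for some $n$ of order $K^2$ when $g<\infty$. When $g=\infty$, each holds for some $n$ of order $K^2/(\log K)^{3/2}$. $\square$

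Without backlogging, the guaranteed saving is $(25/108+o(1))/K$ by Theorem 3. The average saving exceeds it by an unbounded factor.

## VI. A CASE STUDY

We return to the original units and use the cost data of [1]: $C=30$, $K=350$, $h=2$ and $g=10$. Quantities are in $10^4$ tons, costs are in $10^4$ dollars, and periods are months.

The limits are ample if the stock may reach 25 and the backlog may reach 5. The tank limit in [1] is 22, so the upper bounds below require a somewhat larger tank.

The threshold of Theorem 1 is $(12-2)\cdot30/2=150$, well below the actual voyage cost. Hence the worst-case avoidable cost is exactly 25 per month. It is attained by any constant demand congruent to 5 modulo 30. For comparison, immediate delivery can waste almost 350 per month.

Suppose now that backlogging is forbidden and that the tank holds 30. Then $M=38/3$, and Theorem 3 gives $c^*<27.808$. Property 4 with $q=15$ and all $s_i=8$ shows that the constant demand $47/12$ costs more than $27.805$ per month. Thus no demand profile has a long-run avoidable cost even 0.02% above that of this constant demand.

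## VII. CONCLUSION

We have studied the largest and the mean optimal avoidable cost of tanker transportation with stationary costs and ample inventory limits. A constant demand is exactly the most expensive when $K\le hC/2$, and also when $g$ is finite and $K\ge(g+h-\gcd(g,h))C/2$. It is the most expensive up to a third-order term when backlogging is sufficiently costly. It is not the most expensive in general.

Three questions remain. The first is the exact value of $c^*$ between the two thresholds, where Theorem 4 shows that nonconstant demands must be considered. The second is the effect of tanks smaller than those assumed here. The third is whether the estimates of Theorem 5 have limiting constants.

## APPENDIX I
## PROOF OF PROPERTY 1

Given a plan, put $W_t=\sum_{s\le t}(y_s-z_s)$. This is a path with $W_1\ge0$ and $I_t\equiv U_t-W_t$. Hence $H(I_t)\ge\varphi(W_t-U_t)$, and $V(D)\ge R(U)$.

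Conversely, take a path. Put $W_0=\lfloor W_1\rfloor$, and raise $W_T$ by less than 1 so that $W_T\equiv U_T$. Let $I_t\in[-\beta,1-\beta)$ be congruent to $U_t-W_t$. Then $I_0=I_T=0$, the inventory limits hold, and $H(I_t)=\varphi(W_t-U_t)$. Define

$$z_t=D_t+I_t-I_{t-1},\qquad y_t=z_t+W_t-W_{t-1}.$$

Each $y_t$ is an integer with $y_t\ge z_t>-1$, so $y_t\ge0$. The avoidable cost exceeds the cost of the original path by at most $2K$. It remains to remove any negative deliveries.

Keep $y$ fixed. Consider all vectors $I'$ such that each $I'_t$ lies between 0 and $I_t$ and the corresponding deliveries satisfy $z'_t\le y_t$. In this compact set, choose a vector that minimizes $\sum_t|I'_t|$.

Suppose that $z'_t<0$. Then $I'_t<I'_{t-1}$, so $I'_{t-1}>0$ or $I'_t<0$. Move that inventory level slightly toward zero. This raises $z'_t$, which stays negative, and lowers one neighboring delivery. The new vector is still admissible, which contradicts minimality.

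Hence $z'\ge0$. The total quantity delivered is unchanged, and the inventory cost has not increased. $\square$

## APPENDIX II
## PROOF OF PROPERTY 6

The downward jumps divide $[0,\ell]$ into $k$ intervals, on each of which $\nu$ is nondecreasing. Replace $\nu$ by its mean on each interval. This preserves $\int\nu$. By Chebyshev's integral inequality it does not increase $\int x\nu$, and by convexity it does not increase $\int\nu^2$.

Extend $\nu$ by zero to $[0,\infty)$. Its values lie in a set $A$ consisting of 0 and at most $k$ other numbers. With $y=\Lambda-x/\rho$, we have

$$x\nu+\frac\rho2\nu^2-\rho\Lambda\nu=\frac\rho2\big[(\nu-y)^2-y^2\big].$$

This expression is nonnegative when $y<0$. Its integral over $x\ge0$ is therefore at least

$$\frac{\rho^2}2\Big[\int_0^\Lambda\operatorname{dist}(y,A)^2\,dy-\frac{\Lambda^3}3\Big].$$

The points of $[0,\Lambda]$ within distance $r$ of $A$ have measure at most $(2k+1)r$. Hence

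$$\int_0^\Lambda\operatorname{dist}(y,A)^2\,dy\ge\int_0^{\Lambda/(2k+1)}2r\,\big(\Lambda-(2k+1)r\big)\,dr=\frac{\Lambda^3}{3(2k+1)^2}.$$

Since $\int\nu=1$, the claim follows. $\square$

## APPENDIX III
## PROOF OF PROPERTY 8

Let $g<\infty$. For any path, the set $\{t:W_t>w\}$ is a final segment of the block. Writing each term of $Z$ as an integral of $\varphi'$ gives

$$Z(\{1,\dots,n\})\le\int_0^1\max_{0\le k\le n}\Big|\sum_{t=k+1}^n\varphi'(w-U_t)\Big|\,dw .$$

The summands are independent and centered, with variance $g$. Doob's inequality gives $\zeta(n)\le2\sqrt{gn}$.

Conversely, the constant paths $0$ and $1/2$ show that $Z$ is at least the positive part of $\sum_t[\varphi(-U_t)-\varphi(\frac12-U_t)]$. These terms are independent, identically distributed, centered and nondegenerate. The central limit theorem gives $\zeta(n)=\Omega(\sqrt n)$.

Now let $g=\infty$, and represent each $U_t$ in $[0,1)$. Then

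$$Z(\{1,\dots,n\})=\sup_W\sum_t\big(W_t-\mathbf 1[U_t<W_t]\big).$$

We use the up-right matching theorem, whose lower bound is due to Shor [13] and whose upper bound is due to Leighton and Shor [14] and to Rhee and Talagrand [15].

> Take $n$ independent uniform points in the unit square, with independent fair signs. In a maximum matching of minus points to plus points lying above and to their right, the expected number of unmatched plus points is $\Theta(\sqrt n(\log n)^{3/4})$.

By the deficiency form of Hall's theorem, the number of unmatched plus points is the largest sum of signs over a set closed upward and to the right. Reflect the square vertically and number the points by abscissa. With independent fair signs $\epsilon_t$, the theorem becomes

$$X_n:=\mathbb E\sup_W\sum_t\epsilon_t\mathbf 1[U_t<W_t]=\Theta\big(\sqrt n(\log n)^{3/4}\big).$$

It remains to compare $X_n$ with $\zeta(n)$, which we do by the standard symmetrization argument. Let $U'$ be an independent copy of $U$, and put

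$$Y_n=\mathbb E\sup_W\sum_t\big(\mathbf 1[U'_t<W_t]-\mathbf 1[U_t<W_t]\big).$$

Multiplying the terms by the signs $\epsilon_t$ does not change $Y_n$. Jensen's inequality then gives $\zeta(n)\le Y_n\le2X_n$, and also

$$X_n\le Y_n+\mathbb E\sup_W\sum_t\epsilon_tW_t\le Y_n+2\sqrt n .$$

The last step again uses final segments and Doob's inequality.

Finally, reverse time and replace $U'$ and $W$ by $1-U'$ and $1-W$. This shows that $\mathbb E\sup_W\sum_t(\mathbf 1[U'_t\le W_t]-W_t)=\zeta(n)$, and hence $Y_n\le2\zeta(n)$. Altogether,

$$\tfrac12X_n-\sqrt n\le\zeta(n)\le2X_n .\qquad\square$$
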